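# The original inertial term in Halpern-type methods for split feasibility and fixed point problems: a characterization of Hilbert spaces and the critical decay exponent in $L^r$

Claude

*Autonomous unpublished manuscript*

**Abstract**
We study a Halpern-type method with dynamical stepsize and the unmodified inertial term $\theta_n(x_n-x_{n-1})$, $0\le\theta_n\le1$, for split feasibility and fixed point problems in $p$-uniformly convex and uniformly smooth Banach spaces. In dimension at least two, we prove that some inertia bounded away from zero gives convergence on all consistent problems if and only if the space is a Hilbert space and $p=2$. We then determine how fast the inertia must vanish in $L^r$, where $r\ne2$ and $p=\max\{2,r\}$. Let $\alpha_n$ be the anchoring weights and $\sigma=r\min\{1,r-1\}$. The method converges strongly to the Bregman projection of the anchor if $\theta_n^\sigma=o(\alpha_n)$, and $O(\alpha_n)$ suffices in finite dimension. If $\theta_n>0$, $\theta_n^\sigma/\alpha_n\to\infty$ and the weights are regular (for example, a power law), it can converge to the wrong solution in dimension at least three and lose norm convergence in infinite dimension. Consequently, in dimension at least three, summable inertia is always safe in $L^r$ exactly when $r\ge(1+\sqrt5)/2$.

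**Keywords** Split feasibility problem · Bregman strongly nonexpansive mapping · Inertial method · Halpern iteration · Characterization of Hilbert spaces

**Mathematics Subject Classification** 47H09 · 47J25 · 46C15 · 65K10

## 1 Introduction

Throughout, $X_1$ and $X_2$ are real Banach spaces that are uniformly smooth and $p$-uniformly convex, where $p\ge 2$ and $\frac1p+\frac1q=1$. Given closed convex sets $C\subset X_1$, $Q\subset X_2$ and a bounded linear operator $F:X_1\to X_2$, the split feasibility problem (SFP) of Censor and Elfving [4] asks for a point of $C\cap F^{-1}(Q)$. Adding a Bregman strongly nonexpansive mapping $S:X_1\to X_1$ leads to the problem

$$\text{find } x\in\Gamma:=C\cap F^{-1}(Q)\cap Fix(S).\tag{1.1}$$

The CQ algorithm of Byrne [3] was carried over to Banach spaces by Schöpfer et al. [15]. López et al. [10] removed the operator norm from its stepsize in Hilbert spaces. The Banach space version of their step, used by Shehu et al. [16], is

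$$G_nu=J^{-1}\Big[Ju-\rho_n\frac{f^{p-1}(u)}{\|\nabla f(u)\|^p}\nabla f(u)\Big].\tag{1.2}$$

Here $J=J^p_{X_1}$ is the duality mapping, $f(u)=\frac1p\|(I-P_Q)Fu\|^p$, $\nabla f(u)=F^*J^p_{X_2}(I-P_Q)Fu$, and $G_nu=u$ if $\nabla f(u)=0$.

Such iterations are often combined with Polyak's inertial term $\theta_n(x_n-x_{n-1})$ [13]. In Hilbert spaces, Alvarez and Attouch [1] showed that the proximal point method tolerates every constant $\theta_n\in[0,\frac13)$; see [6, 12] for fixed point iterations. In Banach spaces the term has been used together with shrinking projections [5]. In finite-dimensional Bregman gradient methods it has been controlled by a line search [19]. Another possibility is to extrapolate in the dual space [11, 16].

Ugwunnadi et al. [17] observed that Halpern methods in Banach spaces are usually stated with a modified inertial term. They attributed this to the geometry of the space and asked whether the modification can be avoided. They proposed

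$$\begin{cases}u_n=J^{-1}[Jx_n+\theta_n(Jx_n-Jx_{n-1})],\\ y_n=\Pi_CG_nu_n,\\ x_{n+1}=\Pi_CJ^{-1}[\alpha_nJv+\beta_nJy_n+\gamma_nJSy_n],\end{cases}\tag{1.3}$$

with the on-line rule $\theta_n\|Jx_n-Jx_{n-1}\|=o(\alpha_n)$, and obtained strong convergence to $\Pi_\Gamma v$. This restores Polyak's sign, but the extrapolation is still dual. With the original term, the method reads

$$\begin{cases}u_n=x_n+\theta_n(x_n-x_{n-1}),\\ y_n=\Pi_CG_nu_n,\\ x_{n+1}=\Pi_CJ^{-1}[\alpha_nJv+\beta_nJy_n+\gamma_nJSy_n],\quad n\ge1.\end{cases}\tag{1.4}$$

**Question** In which spaces, and for which sequences $\{\theta_n\}$, does (1.4) always converge strongly to $\Pi_\Gamma v$?

We show that the geometric obstruction is present in every non-Hilbert space, and we measure it in the Lebesgue spaces.

**Remark 1.1** Under the parameter conditions (A) of Section 2, our contributions are as follows.

(i) If $\dim X_1\ge2$, some inertia bounded away from zero is safe only when $X_1$ is a Hilbert space and $p=2$. In every other case, and for every such choice of parameters, (1.4) diverges from suitable starting points on an SFP in which $S=I$, $C$ is a plane and $Q$ is a triangle (Theorem 3.1 and Corollary 3.4).

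(ii) In $L^r$, with $r\neq2$, $p=\max\{2,r\}$ and dimension at least three, the decisive quantity is $\theta_n^\sigma/\alpha_n$, where $\sigma=r$ for $r>2$ and $\sigma=r(r-1)$ for $r<2$. Theorem 3.2 gives convergence when it tends to zero. Theorem 3.3 gives failure when it tends to infinity, the $\theta_n$ are positive and $\{\alpha_n\}$ is regular. For power laws in finite dimension this yields a necessary and sufficient condition (Corollary 3.5).

(iii) The familiar safeguards do not protect (1.4). In infinite-dimensional $L^r$, the on-line rules are insufficient for every $r<2$, and even $\sum\theta_n<\infty$ is insufficient for $r<(1+\sqrt5)/2$ (Corollaries 3.6 and 3.7).

The obstruction is the difference between the points $Ju_n$ in (1.4) and in (1.3), so our negative results do not concern the theorem of [17]. Disproving convergence by prescribing an orbit and fitting a problem to it is a known technique for the heavy-ball method [8, 9]. Here the orbits are sustained by the nonlinearity of $J$, which acts for arbitrarily small inertia.

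## 2 Preliminaries

The mapping $J$ is the derivative of $\frac1p\|\cdot\|^p$. It is a strictly monotone bijection, and $J$ and $J^{-1}$ are uniformly continuous on bounded sets. The Bregman distance is

$$\Delta(x,y)=\tfrac1q\|x\|^p-\langle Jx,y\rangle+\tfrac1p\|y\|^p .$$

It is convex as a function of $Jx$. We use the following standard facts [15, 16, 18]:

$$\Delta(x,z)=\Delta(x,y)+\Delta(y,z)+\langle Jx-Jy,y-z\rangle,\tag{2.1}$$

$$\pi_p\|x-y\|^p\le\Delta(x,y)\le \tfrac{C_q}{q}\|Jx-Jy\|^q .\tag{2.2}$$

Here $\pi_p>0$, and $C_q$ is the $q$-uniform smoothness coefficient of $X_1^*$. The Bregman projection $\Pi_Cx$ minimizes $\Delta(x,\cdot)$ over $C$. For $z\in C$ it satisfies

$$\langle Jx-J\Pi_Cx,z-\Pi_Cx\rangle\le0,\qquad \Delta(\Pi_Cx,z)+\Delta(x,\Pi_Cx)\le\Delta(x,z).\tag{2.3}$$

A mapping $S$ with $Fix(S)\ne\emptyset$ is *Bregman strongly nonexpansive* (BSNE), cf. [14], if the following hold for every $z\in Fix(S)$:

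- $\Delta(Sx,z)\le\Delta(x,z)$ for all $x$;
- if $\{x_k\}$ is bounded and $\Delta(x_k,z)-\Delta(Sx_k,z)\to0$, then $x_k-Sx_k\to0$;
- if $x_k\rightharpoonup x$ and $x_k-Sx_k\to0$, then $x\in Fix(S)$.

These are the properties used in the proof in [17]. The set $Fix(S)$ is closed and convex, because $\Delta(x,z)-\Delta(Sx,z)$ is continuous and affine in $z$.

We always assume:

**(A)** $\alpha_n,\beta_n,\gamma_n\in(0,1)$ and $\alpha_n+\beta_n+\gamma_n=1$; $\alpha_n\to0$ and $\sum\alpha_n=\infty$; $\inf\beta_n>0$ and $\inf\gamma_n>0$; $\theta_n\in[0,1]$; $\rho_n>0$ and $\kappa:=\inf_n\rho_n(p-C_q\rho_n^{q-1}/q)>0$.

In particular, $\{\rho_n\}$ lies in a compact subset of $(0,\infty)$.

**Definition 2.1** For given parameters, (1.4) is *universally convergent in $X_1$* if $x_n\to\Pi_\Gamma v$ in norm for all $X_2,C,Q,F$ and BSNE mappings $S$ with $\Gamma\ne\emptyset$, and all $v,x_0,x_1\in X_1$.

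For a nonnegative sequence $a=\{a_n\}$, put

$$[a]_n=\sum_{k<n}a_k\prod_{k<l<n}(1-\alpha_l),\qquad\text{so that}\qquad [a]_{n+1}=(1-\alpha_n)[a]_n+a_n.$$

The next lemma follows at once from $\prod(1-\alpha_l)=0$.

**Lemma 2.2** *We have $[\alpha]_n\le1$. If $a$ is summable, or if $a_n=o(b_n)$ with $[b]$ bounded, then $[a]_n\to0$. If $s_{n+1}\le(1-\alpha_n)s_n+a_n$ for all large $n$, then $s_n\le[a]_n+o(1)$.*

**Lemma 2.3** *Let $\dim X_1\ge2$, and suppose that $X_1$ is not a Hilbert space or that $p\ne2$. Then some two-dimensional subspace $C$ contains points $c_0\ne c_1$ and $z_0$ such that $\chi(t)=\langle J(c_0+t(c_1-c_0)),z_0\rangle$ satisfies*

$$\chi(t)>\chi(0)=\chi(1)\qquad(0<t<1).$$

*Proof* The duality mapping of a plane $C$ is $J_Cx=(Jx)|_C$, a homeomorphism of $C$ onto $C^*$. If every $J_C$ were linear, homogeneity would give $p=2$, and $\|x\|^2=\langle J_Cx,x\rangle$ would satisfy the parallelogram law. So some $J_C$ is not linear, and it is not affine because $J_C0=0$.

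By the fundamental theorem of affine geometry [2, Section 2.6], a bijection between real planes that takes collinear triples to collinear triples is affine. Hence there are $a,b\in C$ and $c$ between them whose images are not collinear. Choose $z_0\in C$ with $\langle Ja,z_0\rangle=\langle Jb,z_0\rangle<\langle Jc,z_0\rangle$. Let $c_0,c_1$ be the endpoints of the component containing $c$ of the set $\{x\in[a,b]:\langle Jx,z_0\rangle>\langle Ja,z_0\rangle\}$. □

When we write $X_1=L^r$, we mean a real space $L^r(\mu)$ with $1<r<\infty$, and

$$p=\max\{2,r\},\qquad r'=\frac r{r-1},\qquad\sigma=r\min\{1,r-1\}.$$

The symbols $\lesssim$ and $\asymp$ denote one-sided and two-sided inequalities up to positive constants. For $a>0$ put $t^{\langle a\rangle}=|t|^{a-1}t$. Then $Jx=\|x\|^{p-r}jx$, where $jx=x^{\langle r-1\rangle}$ pointwise. We use the elementary estimate

$$|s^{\langle a\rangle}-t^{\langle a\rangle}|\asymp|s-t|(|s|+|t|)^{a-1},\tag{2.4}$$

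which also holds for vectors of a Hilbert space (see [7]). Part (i) below is the familiar comparison through the Mazur map. Part (ii) produces the exponent $\sigma$.

**Lemma 2.4** *Let $X_1=L^r$. The following hold with constants depending only on $r$.*

*(i) $\Delta$ is comparable to the square of a metric.*

*(ii) Let $\theta\in[0,1]$, $u=x+\theta(x-y)$, $N=\|x\|+\|y\|$ and $E=Ju-Jx-\theta(Jx-Jy)$. Then*

$$\Delta(u,x)\lesssim\theta\,\Delta(x,y),\qquad \|E\|\lesssim\theta^{\sigma/r}N^{(p-r)/r}\Delta(x,y)^{1/r'} .$$

*Proof* Put $\delta=\int|x-y|^2(|x|+|y|)^{r-2}d\mu$, so that $\delta\le N^r$. We first show that

$$\Delta(x,y)\asymp N^{p-r}\delta.\tag{2.5}$$

By Taylor's formula, the Bregman distance $\Delta_r$ of $\frac1r\|\cdot\|^r$ is comparable to $\delta$. This settles the case $r\ge2$. For $r<2$, with $a=\|x\|$ and $b=\|y\|$,

$$\Delta(x,y)=a^{2-r}\Delta_r(x,y)+\Big[\frac{b^2-a^2}2-a^{2-r}\frac{b^r-a^r}r\Big],$$

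and the bracket is comparable to $(a-b)^2$. Hölder's inequality gives $\|x-y\|^2\le N^{2-r}\delta$, and the upper bound follows. The lower bound comes from the first term if $a\ge N/3$, and from the bracket otherwise.

Let $\mathcal Mx=(x^{\langle r/2\rangle})^{\langle p/r\rangle}$, with the inner power taken pointwise and the outer one in the Hilbert space $L^2$. By (2.4) and (2.5), $\Delta(x,y)\asymp\|\mathcal Mx-\mathcal My\|_2^2$. This proves (i).

For (ii), put $d=x-y$, $A=|x|+|d|$ and $A_\theta=|x|+\theta|d|$. Then $A\asymp|x|+|y|$, $A_\theta\asymp|x|+|u|$ and $\theta A\le A_\theta\le A$. Thus $\theta^2d^2A_\theta^{r-2}\le\theta d^2A^{r-2}$, and (2.5) gives the first estimate. For $r=2$ we have $E=0$.

Let $r>2$. Pointwise, $|j(x+h)-j(x)-j'(x)h|\lesssim h^2(|x|+|h|)^{r-3}$. We use this with $h=\theta d$ and $h=-d$. The linear terms cancel in $E$, so $|E|\lesssim\theta d^2A^{r-3}$. Hence

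$$|E|^{r'}\lesssim\theta^{r'}(|d|/A)^{2r'}A^r\le\theta^{r'}d^2A^{r-2},$$

and integration gives the claim.

Let $r<2$. By (2.4), $|ju-jx|\lesssim\theta^{r-1}|d|A^{r-2}$. Since $r'>2$, this gives $\|ju-jx\|_{r'}\lesssim\theta^{r-1}\delta^{1/r'}$. Also

$$\|d\|\le N(\delta/N^r)^{1/2}\le N(\delta/N^r)^{1/r'}=N^{2-r}\delta^{1/r'}.$$

Since $(a^{2-r}-b^{2-r})b^{r-1}\le a-b$ for $a\ge b\ge0$, we obtain

$$\|Ju-Jx\|\le\max\{\|u\|,\|x\|\}^{2-r}\|ju-jx\|_{r'}+\|u-x\|\lesssim\theta^{r-1}N^{2-r}\delta^{1/r'}.$$

In the same way $\|Jx-Jy\|\lesssim N^{2-r}\delta^{1/r'}$. Now apply (2.5). □

The last lemma turns a suitable sequence into an orbit of (1.4).

**Lemma 2.5** *Suppose $\theta_n>0$ for all $n$. Let $v\in X_1$, and let $\Gamma\subset X_1$ be a point or a compact segment. Let $\{x_n\}$ be bounded, with $x_{n+1}-x_n\to0$ and all weak cluster points in $\Gamma$. Put $u_n=x_n+\theta_n(x_n-x_{n-1})$ and define $w_n$ by*

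$$\gamma_n(Jw_n-Ju_n)=Jx_{n+1}-Ju_n-\alpha_n(Jv-Ju_n).\tag{2.6}$$

*Assume that, for all $n\ge n_0$,*

$$\Delta(w_n,z)<\Delta(u_n,z)\quad\text{for every }z\in\Gamma.\tag{2.7}$$

*Then there are a continuous BSNE mapping $S$ with $Fix(S)=\Gamma$ and an orbit $\{\tilde x_n\}$ of (1.4), with $C=X_1$, $F=0$ and $Q=\{0\}$, such that $\tilde x_n-x_n\to0$ as fast as we wish.*

*Proof* Condition (2.7) is open in $(x_{n-1},x_n,x_{n+1})$. After arbitrarily small successive perturbations of the $x_n$, we may assume that the points $u_n$, $n\ge n_0$, are distinct.

Next we redefine the initial terms, taking $n=n_0-1,\dots,1$ in turn. Given $x_n$ and $x_{n+1}$, the continuous self-map

$$z\mapsto\Pi_\Gamma J^{-1}\big[(Jx_{n+1}-\alpha_nJv-\gamma_nJz)/\beta_n\big]$$

of $\Gamma$ has a fixed point. So there is $u_n$ for which (2.6) holds with $w_n=\Pi_\Gamma u_n$. If $u_n\notin\Gamma$, then (2.7) holds by (2.3). In that case we move $u_n$ slightly, adjusting $w_n$ by (2.6), so that $u_n$ differs from all later $u_k$. In either case put $x_{n-1}=x_n-(u_n-x_n)/\theta_n$.

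We have $u_n-x_n\to0$ and $w_n-u_n\to0$. The points $u_n\notin\Gamma$ are distinct and accumulate only on $\Gamma$. Surround them by disjoint closed balls $B_n$ that miss $\Gamma$, have radii tending to zero, and satisfy

$$\Delta(x,z)-\Delta(w_n,z)\ge\varepsilon_n>0\qquad(x\in B_n,\ z\in\Gamma).$$

Let $\omega:X_1\to[0,1]$ be continuous on each $B_n$, equal to $1$ at its centre $u_n$, and zero outside the interiors of the balls. Put $S=\Pi_\Gamma$ outside the balls, and

$$JSx=\omega(x)Jw_n+(1-\omega(x))J\Pi_\Gamma x\qquad(x\in B_n).$$

Then $Su_n=w_n$ for all $n$, so our sequence is an orbit. The mapping $S$ is continuous; at accumulation points of the balls this follows from $w_n-u_n\to0$. By convexity and (2.3),

$$\Delta(x,z)-\Delta(Sx,z)\ge\omega(x)\varepsilon_n+(1-\omega(x))\Delta(x,\Pi_\Gamma x)\qquad(z\in\Gamma),$$

where the first term on the right is absent outside the balls. Thus $Fix(S)=\Gamma$.

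Suppose that the left side tends to zero along a bounded sequence $\{y_k\}$. Consider any subsequence along which $\omega(y_k)$ has a limit $\bar\omega$. If $\bar\omega<1$, then $y_k-\Pi_\Gamma y_k\to0$. If $\bar\omega>0$, then eventually $y_k\in B_{n_k}$ with $n_k\to\infty$, so $y_k-u_{n_k}\to0$ and $y_k-w_{n_k}\to0$. In all cases $Sy_k-y_k\to0$, and the weak cluster points of $\{y_k\}$ lie in $\Gamma$. Finally, if $\{y_k\}$ is bounded and $Sy_k-y_k\to0$, then the left side does tend to zero. Hence $S$ is BSNE. □

## 3 Main results

We write $i_n\in\{0,1\}$ for the residue of $n$ modulo 2.

**Theorem 3.1** *Let $\dim X_1\ge2$, and suppose that $X_1$ is not a Hilbert space or that $p\ne2$. Take any parameters satisfying (A) with $\inf\theta_n>0$, and let $S=I$. Then there are a two-dimensional subspace $C$, an operator $F$ of rank two into the Euclidean space $X_2=\mathbb R^3$, a triangle $Q$ and points $v,x_0,x_1\in C$ with the following properties. The set $\Gamma$ is a single point, and the sequence generated by (1.4) is bounded, does not converge, and stays at a positive distance from $\Gamma$.*

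*Proof* Take $C,c_0,c_1,z_0,\chi$ from Lemma 2.3 and put $d=c_1-c_0$. Identify $C$ and $C^*$ with $\mathbb R^2$, paired by the dot product, and write $|\cdot|$ for the Euclidean norm. Fix a bounded linear projection $P:X_1\to C$ and put $\|\nu\|_*=\|P^*\nu\|$.

By (2.3), $J_C\Pi_Cx=(Jx)|_C$. Hence a sequence in $C$ is an orbit of (1.4) exactly when $(Ju_n-JG_nu_n)|_C$ equals

$$a_n:=J_Cu_n-J_Cx_{n+1}+\frac{\alpha_n}{1-\alpha_n}(J_Cv-J_Cx_{n+1})\tag{3.1}$$

for every $n$.

**Step 1: A reference sequence.** We prescribe the points $u_n$ and recover the $x_n$ from

$$x_0=\frac{c_0+c_1}2,\qquad x_n=\frac{u_n+\theta_nx_{n-1}}{1+\theta_n}.\tag{3.2}$$

First take $u_n=c_{i_n}$, and let $\tau=\frac14\inf\theta_n$. By induction, $x_n=c_0+t_nd$, where $t_n\in[\tau,\frac12]$ for even $n$ and $t_n\in[\frac12,1-\tau]$ for odd $n$.

The function $\psi(t)=J_C(c_0+td)\cdot d$ is strictly increasing, whereas $\chi(0)=\chi(1)$. So $d$ and $z_0$ are linearly independent, and we can choose $v\in C$ with

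$$J_Cv\cdot d=\psi(\tfrac12),\qquad J_Cv\cdot z_0=\chi(0).$$

Then (3.1) gives $a_n\cdot z_0\le\chi(0)-\chi(t_{n+1})$. It also gives $a_n\cdot d\le\psi(0)-\psi(\frac12)$ for even $n$, and $a_n\cdot d\ge\psi(1)-\psi(\frac12)$ for odd $n$. The $a_n$ are bounded, because $\sup\alpha_n<1$. Hence, for some $\varepsilon>0$, a ball of fixed radius about each $a_n$ lies in $A_{i_n}$, where

$$A_i=\{a:\ |a|\le1/\varepsilon,\ \ a\cdot z_0\le-\varepsilon,\ \ a\cdot(c_{1-i}-c_i)\le0\}.$$

**Step 2: The problem.** Consider the compact sets

$$N_i=\Big\{\frac{\lambda\rho^{q-1}}{p}\frac{a}{\|a\|_*^q}:\ a\in A_i,\ \ 1\le\lambda\le2,\ \ \inf\rho_n\le\rho\le\sup\rho_n\Big\}.$$

Both lie in a disc $B=\{|\nu|\le K\}$, and $\nu\cdot z_0<0$ on both. Put $z=Rz_0$, with $R$ so large that $z\notin[c_0,c_1]$ and

$$\nu\cdot(z-c_i)\le-1\qquad(\nu\in N_i,\ i=0,1).$$

For $M\ge K$, define

$$Fx=(MPx,0),\qquad\zeta_i=(Mc_i,1),\qquad Q=\operatorname{conv}\{\zeta_0,\zeta_1,Fz\}.$$

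The only point of $Q$ with last coordinate zero is $Fz$. Thus $\Gamma=\{z\}$.

Let $u=c_i+\nu/M^2$ with $\nu\in N_i$. Then $Fu-\zeta_i=(\nu/M,-1)$, and

$$(Fu-\zeta_i)\cdot(\zeta_{1-i}-\zeta_i)=\nu\cdot(c_{1-i}-c_i)\le0,$$

$$(Fu-\zeta_i)\cdot(Fz-\zeta_i)=\nu\cdot(z-c_i)+1\le0.$$

Therefore $P_QFu=\zeta_i$. With $\lambda=1+|\nu|^2/M^2$, we get $f(u)=\lambda^{p/2}/p$ and $\nabla f(u)=\lambda^{(p-2)/2}P^*\nu$. Consequently

$$(Ju-JG_nu)|_C=\rho_n\Big(\frac\lambda p\Big)^{p-1}\frac{\nu}{\|\nu\|_*^p}.\tag{3.3}$$

**Step 3: An exact orbit.** For $\boldsymbol\nu=(\nu_n)\in B^{\mathbb N}$, put $u_n=c_{i_n}+\nu_n/M^2$, and define $x_n$ and $a_n$ by (3.2) and (3.1). The points $u_n$ and $x_n$ are within $K/M^2$ of those of Step 1. By uniform continuity of $J_C$ on bounded sets, for large $M$ we have $a_n\in A_{i_n}$ for all $n$ and all $\boldsymbol\nu$. So

$$T(\boldsymbol\nu)_n=\Big(1+\frac{|\nu_n|^2}{M^2}\Big)\frac{\rho_n^{q-1}}p\frac{a_n}{\|a_n\|_*^q}\in N_{i_n}$$

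defines a self-map of $B^{\mathbb N}$. Each coordinate of $T$ depends continuously on finitely many $\nu_k$, so $T$ is continuous in the product topology. By the Schauder–Tychonoff theorem, a continuous self-map of a nonempty compact convex subset of a Hausdorff locally convex space has a fixed point.

At a fixed point of $T$ we have $\nu_n\in N_{i_n}$, so (3.3) applies. Since $(p-1)(q-1)=1$, its right side equals $a_n$. Hence $\{x_n\}$ is an orbit of (1.4). For large $M$ it stays near $[c_0,c_1]$ and away from $z$. It does not converge, because $\{u_n\}$ alternates between disjoint closed discs about $c_0$ and $c_1$. □

We now turn to vanishing inertia. Put $\Theta_n=[\theta^\sigma]_n$.

**Theorem 3.2** *Let $X_1=L^r$ and assume (A). Then (1.4) is universally convergent in each of the following cases.*

*(i) $\Theta_n\to0$. This holds if $\theta_n^\sigma=o(\alpha_n)$ or $\sum\theta_n^\sigma<\infty$.*

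*(ii) $\dim X_1<\infty$, $\theta_n\to0$ and $\{\Theta_n\}$ is bounded. The last two conditions hold if $\theta_n^\sigma=O(\alpha_n)$.*

*(iii) $r=2$ and $\theta_n\le\theta_*$ for all $n$, where $\theta_*>0$ depends only on the bounds in (A).*

*Proof* Put $b_n=G_nu_n$, $k_n=J^{-1}[\alpha_nJv+\beta_nJy_n+\gamma_nJSy_n]$ and $d_n=\Delta(x_n,x_{n-1})$. Let $t_n=f^p(u_n)/\|\nabla f(u_n)\|^p$, with $t_n=0$ if $\nabla f(u_n)=0$. For $z\in\Gamma$ write $V=\Delta(\cdot,z)$ and $V_n=V(x_n)$. The constants in Steps 1 and 2 depend only on $r$ and the bounds in (A).

**Step 1: From $u_n$ to $x_{n+1}$.** As in [16, 17], the variational characterization of $P_Q$ gives $\langle\nabla f(u_n),u_n-z\rangle\ge pf(u_n)$. Also $\|Jb_n-Ju_n\|^q=\rho_n^qt_n$. Thus (2.1) and (2.2) yield

$$\Delta(b_n,u_n)\lesssim t_n,\qquad V(b_n)\le V(u_n)-\kappa t_n.$$

Applying (2.1) with middle point $k_n$ to $v$, $y_n$ and $Sy_n$, and averaging, gives

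$$V(k_n)\le\alpha_ne_n+\beta_n\big(V(y_n)-\Delta(y_n,k_n)\big)+\gamma_nV(Sy_n),$$

where, again by (2.1),

$$e_n:=V(v)-\Delta(v,k_n)\le\min\{V(v),\ \langle Jv-Jz,k_n-z\rangle\}.$$

Using (2.3) for both projections, we find $c_1>0$ such that

$$V_{n+1}\le(1-\alpha_n)V(u_n)-c_1R_n+\alpha_ne_n,\tag{3.4}$$

where

$$R_n=R_n(z)=t_n+\Delta(b_n,y_n)+\Delta(y_n,k_n)+\Delta(k_n,x_{n+1})+V(y_n)-V(Sy_n).$$

We shall use the following fact.

**(D)** *If $\{x_n\}$ is bounded and $R_n(z)\to0$ along a subsequence, then along it $k_n-u_n\to0$ and all weak cluster points of $\{u_n\}$ lie in $\Gamma$.*

Indeed, $u_n-y_n\to0$ and $y_n-k_n\to0$ by (2.2). Moreover $y_n\in C$ and $y_n-Sy_n\to0$. Finally $f(u_n)=t_n^{1/p}\|\nabla f(u_n)\|\to0$, and $f$ is weakly lower semicontinuous.

**Step 2: The inertial step.** Let $E_n=Ju_n-Jx_n-\theta_n(Jx_n-Jx_{n-1})$. We have the two identities

$$\begin{aligned}V(u_n)-V_n-\theta_n(V_n-V_{n-1})&=\Delta(u_n,x_n)+\theta_n\Delta(x_{n-1},x_n)+\langle E_n,x_n-z\rangle\\&=(p-1)\big[\Delta(x_n,u_n)+\theta_nd_n\big]-\langle E_n,z\rangle.\end{aligned}$$

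The first follows from (2.1). For the second, write $V=\frac{p-1}p\|\cdot\|^p-\langle J\cdot,z\rangle+\frac1p\|z\|^p$ and expand $\frac1p\|\cdot\|^p$ at $x_n$.

Put $m_n=\min\{\|z\|,\|x_n-z\|\}$. If $\theta_n\le\frac12$, then Lemma 2.4 and (3.4) give

$$V_{n+1}\le(1-\alpha_n)\big[V_n+\tfrac12(V_n-V_{n-1})^+\big]-c_1R_n+H_n,$$

where $H_n=K_1\theta_nd_n+m_n\|E_n\|+\alpha_ne_n^+$. Let

$$W_n=V_n+(V_n-V_{n-1})^+=\max\{V_n,\,2V_n-V_{n-1}\}.$$

Estimating both entries of the maximum, we get

$$W_{n+1}\le(1-\alpha_n)W_n-c_1R_n+2H_n.$$

Lemma 2.4, applied along the chain $x_{n+1},k_n,y_n,b_n,u_n,x_n$, gives $d_{n+1}\le K_2(R_n+\theta_nd_n)$. Put

$$\Phi_n=\Phi_n(z)=W_n+\frac{c_1}{2K_2}d_n.$$

Since $1-\alpha_n\ge\inf\beta_k$, the terms in $\theta_nd_n$ are absorbed when $\theta_n$ is small. So there are $\theta_*,c>0$ such that $\theta_n\le\theta_*$ implies

$$\Phi_{n+1}\le(1-\alpha_n)\Phi_n-2c(R_n+d_n)+2m_n\|E_n\|+2\alpha_ne_n^+.\tag{3.5}$$

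In all three cases this holds for large $n$. With $N_n=\|x_n\|+\|x_{n-1}\|$, Lemma 2.4(ii) and Young's inequality then give

$$\Phi_{n+1}\le(1-\alpha_n)\Phi_n-c(R_n+d_n)+K_3\theta_n^\sigma N_n^{p-r}m_n^r+2\alpha_ne_n^+.\tag{3.6}$$

**Step 3: Boundedness.** Take $z=x^*:=\Pi_\Gamma v$. In case (iii), $E_n=0$, so $\{\Phi_n\}$ is bounded by (3.5).

In cases (i) and (ii), use $m_n\le\|x^*\|$ and $N_n^p\lesssim1+\Phi_n$, which follows from (2.2). Applying Lemma 2.2 to $\Phi_n+c[d]_n$, we get from (3.6)

$$\Phi_n+c[d]_n\lesssim1+\Theta_n\big(1+\max_{k\le n}\Phi_k\big)^{1-r/p}.$$

The exponent is less than one. Hence $\{\Phi_n\}$ and $\{[d]_n\}$ are bounded. Thus $\{x_n\}$ is bounded in all cases, and so are the auxiliary sequences.

**Step 4: We show that $[\|E\|]_n\to0$.** This is trivial in case (iii). Otherwise, Lemma 2.4(ii) and Hölder's inequality give

$$[\|E\|]_n\lesssim\Theta_n^{1/r}[d]_n^{1/r'},$$

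which settles case (i). In case (ii) it suffices to prove $[d]_n\to0$.

Let $\Psi_n=\min_{z\in\Gamma}\Phi_n(z)$, attained at $z_n$. Since $\pi_p\|x_n-z_n\|^p\le\Psi_n\le\Phi_n(x^*)$, the points $z_n$ are bounded. Inequality (3.6) at $z_n$ gives

$$\Psi_{n+1}\le(1-\alpha_n)\Psi_n-c\big(R_n(z_n)+d_n\big)+\eta_n,\tag{3.7}$$

where

$$0\le\eta_n\lesssim\theta_n^\sigma\|x_n-z_n\|^r+\alpha_n\|k_n-z_n\|\to0.$$

Suppose that $R_n(z_n)+d_n\to0$ along a subsequence. Pass to a further one with $z_n\to z$ and $u_n\to w$. Then

$$R_n(z)-R_n(z_n)=\langle JSy_n-Jy_n,z-z_n\rangle\to0,$$

so $w\in\Gamma$ by (D). Also $x_n\to w$ and $x_{n-1}\to w$, so $\Psi_n\le\Phi_n(w)\to0$ along this subsequence.

Consequently, for each $\varepsilon>0$ there is $\varepsilon'>0$ such that, for large $n$, $\Psi_n\ge\varepsilon$ implies $\Psi_{n+1}\le\Psi_n-\varepsilon'$. As $\Psi_{n+1}\le\Psi_n+\eta_n$ for all large $n$, it follows that $\Psi_n\to0$.

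By (3.7), $R_n(z_n)+d_n\to0$. Thus $k_n-x_{n+1}$, $x_{n+1}-x_n$ and $x_n-z_n$ all tend to zero, and $\eta_n=o(\theta_n^\sigma+\alpha_n)$. Now (3.7) and Lemma 2.2 give $\Psi_n+c[d]_n\le[\eta]_n+o(1)\to0$.

**Step 5: Convergence.** Take $z=x^*$ and $\varepsilon>0$. We claim that $\alpha_ne_n^+-cR_n\le\varepsilon\alpha_n$ for large $n$. If not, then along a subsequence $e_n>\varepsilon$ and $cR_n\le\alpha_nV(v)\to0$. By (D) we may assume $k_n\rightharpoonup w\in\Gamma$. Then

$$\varepsilon\le\langle Jv-Jx^*,w-x^*\rangle\le0,$$

a contradiction. Hence (3.5) gives

$$\Phi_{n+1}\le(1-\alpha_n)\Phi_n+2\varepsilon\alpha_n+2\|x^*\|\|E_n\|$$

for large $n$. By Step 4 and Lemma 2.2, $\limsup\Phi_n\le2\varepsilon$. Therefore $x_n\to x^*$. □

Case (iii) is in the spirit of [1] and is included only for Corollary 3.4. The next theorem shows that $\sigma$ cannot be increased.

**Theorem 3.3** *Let $X_1=L^r$ with $r\ne2$. Assume (A), $\theta_n>0$ for all $n$, and*

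$$\frac{\theta_n^\sigma}{\alpha_n}\to\infty,\qquad\frac{\alpha_{n+1}}{\alpha_n}=1+O(\alpha_n^{1/r}).\tag{3.8}$$

*Take $C=X_1$, $F=0$ and $Q=\{0\}$.*

*(i) If $\dim X_1\ge3$, there are a continuous BSNE mapping $S$ and points $v,x_0,x_1$ for which (1.4) converges to a point of $\Gamma$ different from $\Pi_\Gamma v$.*

*(ii) If $\dim X_1=\infty$, then for every $v$ there are a continuous BSNE mapping $S$ with a single fixed point $z$, and points $x_0,x_1$, such that $x_n\rightharpoonup z$ and $\liminf\|x_n-z\|\ge1$.*

*Proof* Put $\varsigma=\operatorname{sgn}(2-r)$ and

$$g(\theta)=\varsigma\big(1+\theta^{r-1}-(1+\theta)^{r-1}\big).$$

On $(0,1]$ the function $g$ is positive and comparable to $\theta^{\sigma/r}$. Thus $L_n:=g(\theta_n)\alpha_n^{-1/r}\to\infty$.

We use a sequence $T_n\to\infty$ with $T_n\ge1$ and $0\le T_{n+1}-T_n\le\alpha_n$. It can be made to grow as slowly as we wish: for any nondecreasing $K_n\to\infty$ with $K_1\geq1$, take $T_1=1$ and $T_{n+1}=\min\{T_n+\alpha_n,K_{n+1}\}$.

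Coordinates below refer to disjointly supported unit vectors of $X_1$ and to their images under $J$. In both parts we verify the hypotheses of Lemma 2.5.

(i) Choose $\delta_n=1/T_n$ with $\alpha_n=o(\delta_n)$ and $L_n\delta_n^{r-1}\to\infty$. Put $s_n=\delta_n\alpha_n^{1/r}$. By (3.8),

$$\delta_{n\pm1}=\delta_n+o(\alpha_n),\qquad s_{n\pm1}^{r-1}=s_n^{r-1}+O(\alpha_n),\qquad s_n^r=o(\alpha_n\delta_n).$$

Moreover $g(\theta_n)s_n^{r-1}/\alpha_n=L_n\delta_n^{r-1}\to\infty$. In particular $\alpha_n=o(s_n^{r-1})$.

With three disjointly supported unit vectors $\mathbf e_0,\mathbf e_1,\mathbf e_2$, define

$$x_n=s_n\mathbf e_{i_n}+(1+\delta_n)\mathbf e_2,\qquad z_0=\varsigma(\mathbf e_0+\mathbf e_1),$$

$$\Gamma=[\mathbf e_2,\mathbf e_2+z_0],\qquad Jv=(\varsigma,\varsigma,2).$$

Then $x_n\to \mathbf e_2$. Since $\langle Jv-J\mathbf e_2,z_0\rangle=2>0$, (2.3) shows that $\mathbf e_2\ne\Pi_\Gamma v$.

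The first two coordinates of $u_n$ are $(1+\theta_n)s_n$ and $-\theta_ns_{n-1}$, in some order. The last coordinates and the norms of $u_n$ and $x_{n+1}$ are all $1+\delta_n+o(\alpha_n)$. Let $h_n$ be the right side of (2.6). For large $n$,

$$\langle h_n,z_0\rangle=(1+\delta_n)^{p-r}g(\theta_n)s_n^{r-1}+O(\alpha_n)>0,$$

and

$$h_n=\big(O(s_n^{r-1}),\ O(s_n^{r-1}),\ -\alpha_n(1+o(1))\big).$$

We have $Jw_n=Ju_n+h_n/\gamma_n$ and $J^{-1}\xi=\|\xi\|^{q-r'}\xi^{\langle r'-1\rangle}$. Therefore

$$w_n=\big(O(s_n),\ O(s_n),\ 1+\delta_n+O(\alpha_n)\big).$$

For large $n$ and all $z\in\Gamma$, (2.1) now gives

$$\begin{aligned}\gamma_n\big(\Delta(w_n,z)-\Delta(u_n,z)\big)&\le\langle h_n,w_n-z\rangle\le\langle h_n,w_n-\mathbf e_2\rangle\\&=O(s_n^r)-\alpha_n\delta_n(1+o(1))<0.\end{aligned}$$

This is (2.7).

(ii) Choose $T_n$ with $2^{-rT_n}L_n\to\infty$. Take disjointly supported unit vectors $\mathbf e_{m,i}$, for $m\ge1$ and $i=0,1,2$. Let $\phi(t)=\min\{1,t^+\}$ and $B_{n,m}=\phi(m-1-T_n)\alpha_n^{1/r'}$. Put

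$$z=\varsigma\sum_m2^{-m}(\mathbf e_{m,0}+\mathbf e_{m,1}),\qquad\Gamma=\{z\},$$

$$x_n=\sum_m\sum_{i=0}^12^{-m}\big(\varsigma\phi(T_n-m)+B_{n,m}\mathbf 1_{\{i=i_n\}}\big)^{\langle r'-1\rangle}\mathbf e_{m,i}+\sum_m\big((1-|T_n-m|)^+\big)^{1/r}\mathbf e_{m,2}.$$

The sequence is bounded and converges to $z$ coordinatewise, so $x_n\rightharpoonup z$. The last sum has norm one, so $\|x_n\|\ge1$ and $\|x_n-z\|\ge1$.

By (3.8), $B_{n\pm1,m}=B_{n,m}+O(\alpha_n)$ uniformly in $m$. If $m\le T_n$, then $B_{n,m}=B_{n-1,m}=0$. If $m>T_n$, then $\phi(T_n-m)=\phi(T_{n-1}-m)=0$, and $B_{n,m}^{r'}$ and $B_{n-1,m}^{r'}$ are $O(\alpha_n)$. For the metric $\varrho(x,y)=\|x^{\langle r\rangle}-y^{\langle r\rangle}\|_1$ we therefore get

$$\varrho(x_n,x_{n-1})=O(\alpha_n).\tag{3.9}$$

By (2.4), this implies $\|x_n-x_{n-1}\|^r=O(\alpha_n)$ and $\varrho(u_n,x_n)=O(\alpha_n)$. Hence also $\varrho(u_n,x_{n+1})=O(\alpha_n)$.

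Put $\ell(x)=\langle jx,z\rangle$. Then

$$\ell(x_n)=\sum_m2^{-mr}\big(2\phi(T_n-m)+\varsigma B_{n,m}\big),$$

so $\ell(x_{n+1})-\ell(x_n)=O(\alpha_n)$. Next consider $\ell(x_n)-\ell(u_n)$. By (2.4), $|ju_n-jx_n|\lesssim|jx_n-jx_{n-1}|$ pointwise, so a block $m\le T_n$ contributes $O(2^{-mr}\alpha_n)$. A block $m>T_n$ contributes

$$\varsigma2^{-mr}\big(B_{n,m}-(1+\theta_n)^{r-1}B_{n,m}+\theta_n^{r-1}B_{n-1,m}\big)=2^{-mr}\big(g(\theta_n)B_{n,m}+O(\alpha_n)\big).$$

The main terms are nonnegative. Keeping only the one with $m=\lceil T_n\rceil+2$, we obtain

$$\frac{\ell(x_{n+1})-\ell(u_n)}{\alpha_n}\ge2^{-r(T_n+3)}L_n-O(1)\to\infty.\tag{3.10}$$

Define $\hat w_n$ by $j\hat w_n=ju_n+(jx_{n+1}-ju_n)/\gamma_n$. Since $(jx)^{\langle r'\rangle}=x^{\langle r\rangle}$, estimate (2.4) gives $\varrho(\hat w_n,u_n)\lesssim\varrho(x_{n+1},u_n)=O(\alpha_n)$. So the norms of $u_n$, $x_{n+1}$ and $\hat w_n$ differ by $O(\alpha_n)$. By (2.6),

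$$\big\|Jw_n-\|u_n\|^{p-r}j\hat w_n\big\|=O(\alpha_n),$$

and hence $\|w_n\|^p=\|u_n\|^p+O(\alpha_n)$. Consequently

$$\Delta(w_n,z)-\Delta(u_n,z)=-\frac{\|u_n\|^{p-r}}{\gamma_n}\big(\ell(x_{n+1})-\ell(u_n)\big)+O(\alpha_n).$$

By (3.10) this is negative for large $n$, which is (2.7). □

Every Hilbert space is an $L^2$ space, so Theorems 3.1 and 3.2(iii) give the following.

**Corollary 3.4** *Let $\dim X_1\ge2$. There are parameters satisfying (A) and $\inf\theta_n>0$ for which (1.4) is universally convergent in $X_1$ if and only if $X_1$ is a Hilbert space and $p=2$.*

The weights $\alpha_n=(n+1)^{-b}$, $0<b\le1$, satisfy the second condition in (3.8). So Theorems 3.2 and 3.3 give the following.

**Corollary 3.5** *Let $X_1=L^r$ with $r\ne2$ and $\dim X_1\ge3$. Assume (A), with $\alpha_n=(n+1)^{-b}$ and $\theta_n=n^{-a}$, where $0<b\le1$ and $a>0$. Then (1.4) is universally convergent if $a\sigma>b$, and it is not if $a\sigma<b$. In finite dimension it is universally convergent if and only if $a\sigma\ge b$.*

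**Corollary 3.6** *Let $X_1=L^r$ with $\dim X_1\ge3$. Then (1.4) is universally convergent for all parameters satisfying (A) and $\sum\theta_n<\infty$ if and only if $r\ge\frac{1+\sqrt5}2$.*

*Proof* The condition on $r$ says that $\sigma\ge1$. If it holds, then $\sum\theta_n^\sigma<\infty$ and Theorem 3.2(i) applies. Otherwise use Corollary 3.5 with $b=1$ and $1<a<1/\sigma$. □

**Corollary 3.7** *Let $X_1=L^r$ be infinite-dimensional, with $1<r<2$. For suitable parameters satisfying (A), there is a consistent problem (1.1) and an orbit of (1.4) that does not converge in norm, although $\theta_n\|x_n-x_{n-1}\|$ and $\theta_n\|Jx_n-Jx_{n-1}\|$ are both summable and $o(\alpha_n)$.*

*Proof* Take $\alpha_n=1/(n+1)$ and $\theta_n=n^{-a}$ with $1/r<a<1/\sigma$. Use the orbit of Theorem 3.3(ii), with sufficiently small perturbations in Lemma 2.5. By (3.9) and (2.4),

$$\|x_n-x_{n-1}\|=O(n^{-1/r}),\qquad\|Jx_n-Jx_{n-1}\|=O(n^{-1/r'}).$$

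Finally, $a+1/r>a+1/r'>1$. □

## 4 Numerical examples

The values in this section come from closed formulas.

**Example 4.1** The mechanism of Theorem 3.1 is already visible, without the anchor, on two linear equations. Let $X_1=C=(\mathbb R^2,\|\cdot\|_3)$ and $p=3$, and let $X_2$ be the Euclidean plane. Take $S=I$, $\alpha_n=0$, $\rho_n=1$ and $\theta_n=\theta\in(0,1]$.

Define $R$ by

$$\theta(2R+1)=2(1+\theta)^3+3(1+\theta^2)^{3/2}-\theta^3,$$

and put $z=-(R,R)$. Let $F$ be the positive definite matrix whose square has eigenvectors $(1,1)$ and $(1,-1)$, with respective eigenvalues

$$\frac{2\theta}{2R+1}\qquad\text{and}\qquad\frac{2(1+\theta+\theta^2)}{1+2\theta}.$$

Let $Q=\{Fz\}$, $x_0=(0,1)$ and $x_1=(1,0)$. Then $u_1=(1+\theta,-\theta)$, and

$$\nu:=F^2(u_1-z)=\big((1+\theta)^2,\,-1-\theta^2\big)=Ju_1-Jx_0.$$

The choice of $R$ gives $|F(u_1-z)|^2=3\|\nu\|_{3/2}^{3/2}$. So the step in (1.2) is exactly $\nu$, and $x_2=x_0$. By symmetry the iterates alternate between $(0,1)$ and $(1,0)$ forever. For $\theta=0.1$ we have $R\approx28.03$, and the Euclidean condition number of $F$ is about $23$.

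**Example 4.2** Let $\alpha_n=1/(n+1)$ and $\theta_n=n^{-a}$. By Corollary 3.5, the critical value of $a$ in $L^r$, in dimension at least three, is $1/\sigma$:

| $r$ | $1.1$ | $1.5$ | $\frac{1+\sqrt5}2$ | $1.9$ | $3$ | $4$ |
|---|---|---|---|---|---|---|
| $1/\sigma$ | $\frac{100}{11}$ | $\frac43$ | $1$ | $\frac{100}{171}$ | $\frac13$ | $\frac14$ |

The critical value tends to $\frac12$ as $r\to2$, although no decay is needed at $r=2$ when the inertia is small. It tends to infinity as $r\to1$. Thus no power law $\theta_n=n^{-a}$ is safe in all 2-uniformly convex and uniformly smooth spaces.

## 5 Conclusion

For the Halpern-type method (1.4), tolerance of the original inertial term with coefficients bounded away from zero characterizes Hilbert spaces with $p=2$, in dimension at least two. In $L^r$ with $r\neq2$ and dimension at least three, the inertia must decay, and for regular weights the critical size is $\alpha_n^{1/\sigma}$, where $\sigma=r\min\{1,r-1\}$.

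The negative results are worst-case statements, with data and starting points chosen to fit the parameters. Two questions are left open. The first is the borderline case $\theta_n^\sigma\asymp\alpha_n$ in infinite dimension. The second is the critical exponent when $S=I$, since Theorem 3.3, unlike Theorem 3.1, uses the fixed point constraint.
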